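\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Par}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\psf}{\mathrm{PSF}}
\newcommand{\coag}{\mathrm{coag}}
\newcommand{\down}{p^{\downarrow}}
\newcommand{\simplex}{\overline{\nabla}}

\title{\bf A short proof of quasi-conjugacy in two-parameter Poisson--Dirichlet hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dalla Pria, Ruggiero and Span\`o on a two-parameter Poisson--Dirichlet diffusion observed through unlabelled partitions: the filtering, smoothing and forecasting laws are finite mixtures whose weights can be computed recursively. The original argument imports a duality with a death process and then treats the inferential tasks one at a time. We prove the duality directly. Once an empty type is added to a finitely supported frequency vector, the generator is tangent to the simplex, and its action on the likelihoods is found by differentiating a polynomial. No approximating chain, commutation relation or recursion on singleton parts is needed. All three assertions of the theorem, with explicit weights, then follow from one identity.
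\end{abstract}

\tableofcontents

\section{Introduction}

We consider a hidden vector $X(t)$ of ranked frequencies of infinitely many types, which moves as the two-parameter Poisson--Dirichlet diffusion of \citet{petrov}. At finitely many times a sample is drawn from it, and only the sizes of the groups of equal type are recorded. The problem is to find the conditional law of $X(t)$, and that of a further sample, at any time before, between or after the observations.

This is a \emph{hidden Markov model} (HMM); see \citet{cappe}. Such a model has a computable filter when some class of finite mixtures is preserved by both prediction and conditioning \citep{chaleyat}. \citet{papa} obtained such classes for reversible signals with a suitable dual process, and \citet{king} extended the method to smoothing. For partition data, \citet[Theorem~1]{drs} proved that all the conditional laws above are computable finite mixtures. That is the theorem we reprove.

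Its hardest ingredient is the duality of \citet{grsz} between the diffusion and a death process on partitions. The duality rests on a formula for the generator applied to a sampling probability. The obstacle is that, when the partition has a part equal to one, the generator cannot be applied term by term to the series defining that probability. \citet{petrov} found the formula by computing with up-down chains and factorial symmetric functions and passing to a limit. \citet{grsz} gave a second proof, based on a recursion in the number of singletons. \citet{feray} derive triangular formulae of this kind from a commutation relation and a scaling limit. For the related diffusion with a Jack parameter, \citet{zhou} use commutators to show that an operator on symmetric functions respects the constraint that the total mass is one.

Our argument is closest in spirit to the last of these, but the constraint is respected by inspection. At a point with $K$ types, the drift of the diffusion removes mass from them at total rate $(\theta+K\alpha)/2$. We send this mass to one additional type of frequency zero. This does not change the generator, and it leaves only derivatives along the simplex. Term-by-term differentiation then becomes legitimate for every partition.

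The second simplification is to work with unnormalized densities. The nonnegative combinations of likelihoods form a cone that is closed under products and under the semigroup. The classical forward--backward factorization builds every posterior density from these two operations, so filtering, smoothing, interpolation and forecasting need no separate proofs.

\paragraph{Paper outline.}
Section~\ref{sec:partitions} introduces the likelihoods and their products. Section~\ref{sec:inference} describes the model and states the duality and the theorem. Section~\ref{sec:weights} makes the weights explicit, and Section~\ref{sec:conclusion} compares the proofs. The whole proof is in Section~\ref{sm:proofs} of the Supplement. It takes from the literature the definition of the diffusion, its reversibility, and Pitman's formula \eqref{eppf}. For completeness, Section~\ref{sm:rev} also proves reversibility.

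\paragraph{Summary of notation.}
We fix $0\le\alpha<1$ and $\theta>-\alpha$, and omit them from subscripts.
\begin{itemize}\itemsep0em
\item \textbf{Sets:} $\simplex=\{x_1\ge x_2\ge\dots\ge0:\sum_i x_i\le1\}$ has the product topology, and $\nabla$ is its subset where $\sum_i x_i=1$. The set of partitions of $n$ is $\Par_n$, and $\Par=\bigcup_{n\ge1}\Par_n$.
\item \textbf{Partitions:} $\lambda=(\lambda_1,\dots,\lambda_\ell)$ has size $|\lambda|$. We obtain $\lambda-e_j$ by lowering the $j$th part by one, discarding it if it vanishes, and reordering. The set $L(\lambda)\subset\Par$ consists of $\lambda$ and all nonempty partitions reached by repeating this operation.
\item \textbf{Distributions:} $\PD$ is the Poisson--Dirichlet law on $\nabla$, $\psf$ is the Ewens--Pitman sampling formula, and $\langle f,h\rangle=\int fh\,\dd\PD$.
\end{itemize}

\section{Partitions and their likelihoods}\label{sec:partitions}

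\subsection{Sampling formulae}

For $\lambda\in\Par_n$ with $\ell$ parts, put
\begin{equation}\label{monomial}
M_\lambda(x)=\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}x_{i_1}^{\lambda_1}\cdots x_{i_\ell}^{\lambda_\ell},
\end{equation}
and let $C(\lambda)$ count the set partitions of $\{1,\dots,n\}$ with block sizes $\lambda$. Then $n$ independent draws from $x\in\nabla$ have group sizes $\lambda$ with probability $P(\lambda\mid x)=C(\lambda)M_\lambda(x)$. The formula of \citet{pitman} states that
\begin{equation}\label{eppf}
q(\lambda):=\int M_\lambda\,\dd\PD
=\frac{\prod_{i=1}^{\ell-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}\prod_{j=1}^{\ell}(1-\alpha)_{(\lambda_j-1)}>0,
\end{equation}
where $z_{(m)}=z(z+1)\cdots(z+m-1)$. Thus $\psf(\lambda)=C(\lambda)q(\lambda)$. For $n\ge2$, comparing factors in \eqref{eppf} gives the Chinese restaurant rule
\begin{equation}\label{crp}
\frac{q(\lambda)}{q(\lambda-e_j)}=\frac{\kappa_j(\lambda)}{n-1+\theta},
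\qquad
\kappa_j(\lambda):=
\begin{cases}
\lambda_j-1-\alpha,&\lambda_j\ge2,\\
\theta+(\ell-1)\alpha,&\lambda_j=1.
\end{cases}
\end{equation}

Suppose a sample from $X\sim\PD$ has group sizes $\lambda$. Write $\PD^\lambda$ for the conditional law of $X$. Write $\psf^\lambda$ for the conditional law of the group sizes of a second sample, which is the \emph{conditional Ewens--Pitman sampling formula}. By Bayes' rule,
\begin{equation}\label{bayes}
\dd\PD^\lambda=g_\lambda\,\dd\PD,
\qquad
g_\lambda:=\frac{P(\lambda\mid\cdot)}{\psf(\lambda)}=\frac{M_\lambda}{q(\lambda)},
\end{equation}
and, since the two samples are independent given $X$,
\begin{equation}\label{condpsf}
\psf^\lambda(\gamma)=\int P(\gamma\mid x)\,\PD^\lambda(\dd x).
\end{equation}

\subsection{Coagulation and products of likelihoods}

\begin{definition}[Coagulation]
Given $\omega,\gamma\in\Par$, match some parts of $\omega$, possibly none, one-to-one with parts of $\gamma$. Replace each matched pair by its sum and keep the other parts. Let $c(\omega,\gamma\mid\mu)$ be the number of matchings that produce $\mu$, equal parts being distinguished by their positions, and let $\coag(\omega,\gamma)$ be the set of partitions so produced.
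\end{definition}

The set $\coag(\omega,\gamma)$ is finite and nonempty. We put
\[
\Hc(\omega,\gamma\mid\mu)=\frac{C(\omega)C(\gamma)}{C(\mu)}\,c(\omega,\gamma\mid\mu).
\]
The following multiplication rule is classical; see \citet{feng} and \citet[proof of Lemma~4]{ethier}.

\begin{proposition}[Products]\label{prop:product}
For $\omega,\gamma\in\Par$ we have, on $\nabla$,
\begin{equation}\label{product}
g_\omega\,g_\gamma=\sum_{\mu\in\coag(\omega,\gamma)}
\frac{\Hc(\omega,\gamma\mid\mu)\,\psf(\mu)}{\psf(\omega)\,\psf(\gamma)}\;g_\mu .
\end{equation}
\end{proposition}

\section{Inference in two-parameter Poisson--Dirichlet HMMs}\label{sec:inference}

\subsection{The model and its latent dynamics}

Let $\Alg\subset C(\simplex)$ be the algebra of polynomials in the power sums $\varphi_m(x)=\sum_i x_i^m$, $m\ge2$. For $f\in\Alg$, \emph{written as such a polynomial}, and $x\in\nabla$, set
\begin{equation}\label{generator}
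Af(x)=\frac12\sum_{i,j\ge1}x_i(\delta_{ij}-x_j)\,\partial_i\partial_jf(x)
-\frac12\sum_{i\ge1}(\theta x_i+\alpha)\,\partial_if(x).
\end{equation}
The result extends by continuity to an element of $\Alg$. The closure of $A$ generates a Feller semigroup $(T_t)$ on $C(\simplex)$, and the associated process is the \emph{two-parameter Poisson--Dirichlet diffusion}. It is reversible with respect to $\PD$, that is,
\begin{equation}\label{reversible}
\langle T_tf,h\rangle=\langle f,T_th\rangle\qquad\text{for bounded Borel }f,h.
\end{equation}
These facts are due to \citet[Main theorem]{petrov}, whose operator is $2A$.

Like every symmetric function, $M_\lambda$ is a polynomial in $\sum_ix_i,\varphi_2,\varphi_3,\dots$, and this polynomial does not depend on the number of variables \citep[Section~I.2]{macdonald}. Replacing $\sum_ix_i$ by $1$ gives an element $M_\lambda^\circ\in\Alg$ that equals $M_\lambda$ on $\nabla$. We extend $g_\lambda$ to $\simplex$ as $M^\circ_\lambda/q(\lambda)$. Note that $g_{(1)}=1$.

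\paragraph{Observations.}
Let $X$ be the diffusion with $X(0)\sim\PD$, so that $X$ is stationary. Fix times $0\le t_0<\dots<t_N$, with $\Delta_k=t_k-t_{k-1}$, and sample sizes $n_k\ge1$. Given $X$, the observations $\Pi^0,\dots,\Pi^N$ are independent, and
\begin{equation}\label{hmm}
\Pr(\Pi^k=\pi\mid X)=P(\pi\mid X(t_k)),\qquad\pi\in\Par_{n_k}.
\end{equation}
A new data point $\Pi'(t)$ is drawn from $X(t)$ in the same way, independently of $\Pi^{0:N}$ given $X$. We write $\nu_{k|0:j}$ for the law of $X(t_k)$ given $\Pi^{0:j}$.

\paragraph{The dual process.}
Consider the Markov chain on $\Par$ that is absorbed at $(1)$ and, from $\lambda$ of size $n\ge2$, jumps to $\lambda-e_j$ at rate $\lambda_j(n-1+\theta)/2$ for each $j$. Let $Q$ be its rate matrix and $\down(t)$ its transition matrix. Started at $\lambda$, the chain stays in the finite set $L(\lambda)$. The next statement is due to \citet{grsz}. We derive it from \eqref{generator} in the Supplement.

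\begin{proposition}[Duality]\label{prop:dual}
For $\lambda\in\Par$ and $t\ge0$,
\[
T_tg_\lambda=\sum_{\omega\in L(\lambda)}\down_{\lambda,\omega}(t)\,g_\omega .
\]
\end{proposition}

\subsection{Posterior laws: filtering, smoothing, and forecasting}

\paragraph{Weight vectors.}
A \emph{weight vector} is a nonzero, finitely supported family $a=(a_\lambda)_{\lambda\in\Par}$ of nonnegative numbers. The unit mass at $\lambda$ is denoted by $\delta_\lambda$. Put
\[
|a|=\sum_\lambda a_\lambda,\qquad
g[a]=\sum_\lambda a_\lambda g_\lambda,\qquad
\nu[a]=\sum_\lambda\frac{a_\lambda}{|a|}\,\PD^\lambda .
\]
The measures $\nu[a]$ make up the family $\F$ of finite mixtures of the laws $\PD^\lambda$. If $a$ and $b$ are weight vectors, then so are $a\down(t)$ and $a*b$, defined by the finite sums
\begin{equation}\label{operations}
\begin{aligned}
(a\down(t))_\omega&=\sum_\lambda a_\lambda\,\down_{\lambda,\omega}(t),\\
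(a*b)_\mu&=\sum_{\omega,\gamma}a_\omega b_\gamma\,
\frac{\Hc(\omega,\gamma\mid\mu)\,\psf(\mu)}{\psf(\omega)\,\psf(\gamma)}.
\end{aligned}
\end{equation}
By linearity, Propositions~\ref{prop:product} and~\ref{prop:dual} say that
\begin{equation}\label{closure}
g[a]\,g[b]=g[a*b],\qquad T_t\,g[a]=g[a\down(t)].
\end{equation}
Both identities hold on $\simplex$, the first by continuity from the dense subset $\nabla$.

\paragraph{The recursion.}
Given data $\pi^{0:N}$, run the same recursion from each end:
\begin{equation}\label{recursion}
\begin{aligned}
a^0&=\delta_{\pi^0},&\qquad a^k&=\big(a^{k-1}\down(\Delta_k)\big)*\delta_{\pi^k},\\
b^N&=\delta_{\pi^N},& b^k&=\big(b^{k+1}\down(\Delta_{k+1})\big)*\delta_{\pi^k}.
\end{aligned}
\end{equation}
Then carry both results to time $t$ and multiply them:
\begin{equation}\label{weights}
w(t)=
\begin{cases}
b^0\down(t_0-t),&0\le t<t_0,\\
\big(a^k\down(t-t_k)\big)*\big(b^{k+1}\down(t_{k+1}-t)\big),&t_k\le t<t_{k+1},\\
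a^N\down(t-t_N),&t\ge t_N.
\end{cases}
\end{equation}
The following is Theorem~1 of \citet{drs}, with the recursions written into the statement.

\begin{theorem}[Exact inference]\label{thm:main}
In model \eqref{hmm}, every sequence $\pi^{0:N}$ with $\pi^k\in\Par_{n_k}$ has positive probability. For every $t\ge0$, the law of $X(t)$ given $\Pi^{0:N}=\pi^{0:N}$ is $\nu[w(t)]\in\F$. In particular:
\begin{enumerate}
\item \textbf{Filtering and prediction.} For $k\le N$ and $s\ge0$, the law of $X(t_k+s)$ given $\Pi^{0:k}=\pi^{0:k}$ is $\nu[a^k\down(s)]$. Thus $\nu_{k|0:k}=\nu[a^k]$ and all the forecasts $\nu_{k+h|0:k}$ lie in $\F$.
\item \textbf{Smoothing.} For $k<N$,
\[
\nu_{k|0:N}=\nu\big[a^k*\big(b^{k+1}\down(\Delta_{k+1})\big)\big]\in\F .
\]
\item \textbf{Forecasting new data.} For $t\ge0$, a new sample of any size $n\ge1$, and $\gamma\in\Par_n$,
\[
\Pr\big(\Pi'(t)=\gamma\mid\Pi^{0:N}=\pi^{0:N}\big)
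=\sum_\lambda\frac{w_\lambda(t)}{|w(t)|}\,\psf^\lambda(\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
At the endpoint $\theta=-\alpha$, the law $\PD$ is the point mass at $(1,0,\dots)$. The stationary signal is then constant, every sample forms a single group, and every posterior equals $\PD=\PD^{(1)}$. The finite-mixture assertions are trivial in that case.
\end{remark}

\section{Computing the weights}\label{sec:weights}

This section is not needed for the proof. It shows that \eqref{recursion} and \eqref{weights} are the closed-form procedures of \citet{drs}.

\subsection{Propagation}

The total jump rate of the dual depends only on the size of the partition. It is $r_1=0$ at size one and $r_n=n(n-1+\theta)/2$ at size $n\ge2$, and these numbers are distinct. Each jump deletes a uniformly chosen unit. Hence, for $|\lambda|=n$ and $|\omega|=m\le n$,
\[
\down_{\lambda,\omega}(t)=\Hc(\omega\mid\lambda)\,
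\Big(\prod_{j=m+1}^nr_j\Big)\sum_{i=m}^n\frac{e^{-r_it}}{\prod_{m\le j\le n,\ j\ne i}(r_j-r_i)},
\]
where $\Hc(\omega\mid\lambda)$ is the probability that $m$ units drawn without replacement from $\lambda$ have group sizes $\omega$. When $\theta>0$ one may also let $(1)$ jump to the empty partition at rate $\theta/2$. With $g_\emptyset=1=g_{(1)}$, this changes neither the proof nor the resulting laws.

\subsection{Update and smoothing}

A set partition of $\{1,\dots,n+m\}$ is specified by its restrictions to the first $n$ and the last $m$ elements, together with a matching of their blocks. So $\Hc(\omega,\gamma\mid\mu)$ is the proportion of set partitions with block sizes $\mu$ whose restrictions have block sizes $\omega$ and $\gamma$. This is the hypergeometric coefficient of \citet{drs}. After normalization, $a*\delta_\pi$ is the update in their Algorithm~5, and the product in part~2 of Theorem~\ref{thm:main} is the smoother in their Algorithm~7.

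The supports $\Lambda_k$ of the vectors $a^k$ satisfy $\Lambda_k=\coag(L(\Lambda_{k-1}),\pi^k)$, where $L$ and $\coag$ act on sets by taking unions. No partition of size greater than $n_0+\dots+n_N$ occurs in \eqref{recursion} or \eqref{weights}. By \eqref{master} below, the marginal likelihood of the data is $|a^N|\prod_k\psf(\pi^k)$.

\section{Concluding remarks}\label{sec:conclusion}

The theorem, its algorithms and the statements of both propositions are due to the authors cited above, and our contribution is the proof. Coagulation and the death process remain, since they define the recursion whose correctness is being proved. Two parts of the earlier argument have been shortened.

First, the duality is proved here by one differentiation in $K+1$ variables. Differentiating in an extra variable at zero is a familiar operation on symmetric functions. The degenerate case $\theta+K\alpha=0$, in which no mass leaves the $K$ types, appears in \citet[Section~5.3]{petrov}. We are not aware of an earlier use of an empty type to make the generator tangent to the simplex for all parameters.

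Second, after the duality and the product rule, \citet{drs} prove seven further statements: a joint law for the restaurant process, propagation, update, a cost-to-go formula, smoothing, interpolation and forecasting. Identity \eqref{master} takes their place in the proof of the theorem. Their Algorithm~7 already obtains the backward weights by filtering the reversed data. Here that symmetry is used in the proof itself, and normalization is done once, at the end.

\appendix
\bigskip
\begin{center}
\LARGE\bf Supplementary Material
\end{center}
\addcontentsline{toc}{section}{Supplementary Material}
\numberwithin{equation}{section}

\section{Proofs}\label{sm:proofs}

\emph{Proof of Proposition~\ref{prop:product}.}
Multiply the sums \eqref{monomial} for $\omega$ and $\gamma$. Group the terms according to which indices of the first sum equal which indices of the second. These coincidences form a matching, so
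\begin{equation}\label{matching}
M_\omega M_\gamma=\sum_\mu c(\omega,\gamma\mid\mu)\,M_\mu .
\end{equation}
Dividing by $q(\omega)q(\gamma)$ and using $\psf=Cq$ gives \eqref{product}.\qed

\bigskip\noindent
\emph{Proof of Proposition~\ref{prop:dual}.}
Let $\lambda$ have size $n\ge2$ and $\ell$ parts.

\smallskip
\emph{Step 1: add an empty type.}
Fix a finitely supported $x\in\nabla$, and take $K\ge\ell$ such that $x_i=0$ for $i>K$. Identify $x$ with the point $(0,x_1,\dots,x_K)$ of the hyperplane
\[
E=\{y\in\mathbb{R}^{K+1}:y_0+y_1+\dots+y_K=1\}.
\]
For a polynomial $f(y_0,\dots,y_K)$, define the number
\begin{equation}\label{tangent}
\tilde Af=\frac12\sum_{i,j=1}^Kx_i(\delta_{ij}-x_j)\,\partial_i\partial_jf(x)
+\frac12\sum_{i=1}^K(\theta x_i+\alpha)\,(\partial_0-\partial_i)f(x).
\end{equation}
Since $\sum_ix_i=1$, the first sum equals $\sum_{i=1}^Kx_i\,\partial^2_{e_i-x}f(x)$, where $\partial_v$ is the derivative in the fixed direction $v$. The directions $e_i-x$ and $e_0-e_i$ are parallel to $E$. Therefore $\tilde Af$ depends only on the restriction of $f$ to $E$.

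Regard $M_\lambda$ and $M^\circ_\lambda$ as polynomials in $y_0,\dots,y_K$. They agree on $E$. Moreover, for $m\ge2$ the derivative of $\varphi_m$ in a coordinate vanishes where that coordinate is zero, and by the chain rule the same holds for $M^\circ_\lambda$. So for $f=M^\circ_\lambda$ the terms with $\partial_0$ in \eqref{tangent} vanish, as do the terms with an index above $K$ in \eqref{generator}. Hence
\[
AM^\circ_\lambda(x)=\tilde AM^\circ_\lambda=\tilde AM_\lambda .
\]

\emph{Step 2: differentiate.}
Put $S=\sum_{j:\lambda_j=1}M_{\lambda-e_j}$. Differentiating \eqref{monomial} monomial by monomial gives, at the point $x$,
\begin{align*}
\sum_{i=1}^Kx_i\,\partial_i^2M_\lambda&=\sum_{j:\lambda_j\ge2}\lambda_j(\lambda_j-1)\,M_{\lambda-e_j},\\
\sum_{i=1}^K\partial_iM_\lambda&=\sum_{j:\lambda_j\ge2}\lambda_j\,M_{\lambda-e_j}+(K-\ell+1)\,S,\\
\partial_0M_\lambda&=S .
\end{align*}
In the second line, the index of a differentiated singleton is free to take the $K-\ell+1$ values not used by the other parts. In the third, only monomials that are linear in $y_0$ contribute. By homogeneity, $\sum_ix_i\partial_iM_\lambda=nM_\lambda$ and $\sum_{i,j}x_ix_j\partial_i\partial_jM_\lambda=n(n-1)M_\lambda$.

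Substitute these in \eqref{tangent}. The coefficient of $S$ in $2\tilde AM_\lambda$ is
\[
(\theta+K\alpha)-\alpha(K-\ell+1)=\theta+(\ell-1)\alpha .
\]
So, with $\kappa_j$ as in \eqref{crp}, we have at $x$
\begin{equation}\label{lowering}
2AM^\circ_\lambda=\sum_{j=1}^\ell\lambda_j\,\kappa_j(\lambda)\,M^\circ_{\lambda-e_j}-n(n-1+\theta)\,M^\circ_\lambda .
\end{equation}
The finitely supported points of $\nabla$ are dense in $\simplex$: truncate a given point and split the missing mass into many small equal pieces. Both sides of \eqref{lowering} are continuous, so it holds on $\simplex$.

\smallskip
\emph{Step 3: normalize and integrate.}
Dividing \eqref{lowering} by $2q(\lambda)$ and using \eqref{crp}, we get
\[
Ag_\lambda=\frac{n-1+\theta}{2}\sum_{j=1}^\ell\lambda_j\,(g_{\lambda-e_j}-g_\lambda)
=\sum_\omega Q_{\lambda,\omega}\,g_\omega .
\]
The two ends also agree for $\lambda=(1)$, where both are zero. Now fix any $\lambda\in\Par$ and $z\in\simplex$, and put $u_\omega(t)=T_tg_\omega(z)$ for $\omega\in L(\lambda)$. Since $\frac{\dd}{\dd t}T_tg_\omega=T_tAg_\omega$, the vector $u$ solves the finite linear system $u'=Qu$. Hence $u(t)=e^{tQ}u(0)=\down(t)u(0)$.\qed

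\bigskip\noindent
\emph{Proof of Theorem~\ref{thm:main}.}
Let $f$ be a bounded Borel function, let $G_j$ denote multiplication by $g_{\pi^j}$, and put $Z=\prod_j\psf(\pi^j)$. By \eqref{hmm} and \eqref{bayes},
\[
I(f):=Z^{-1}\,\E\big[f(X(t));\,\Pi^{0:N}=\pi^{0:N}\big]
=\E\Big[f(X(t))\prod_{j=0}^Ng_{\pi^j}(X(t_j))\Big].
\]
Suppose $t_k\le t<t_{k+1}$, and define
\begin{align*}
U&=T_{t-t_k}G_kT_{\Delta_k}\cdots G_1T_{\Delta_1}G_0\,1,\\
V&=T_{t_{k+1}-t}G_{k+1}T_{\Delta_{k+2}}\cdots G_{N-1}T_{\Delta_N}G_N\,1 .
\end{align*}
Then
\[
I(f)=\big\langle1,\;G_0T_{\Delta_1}G_1\cdots T_{\Delta_k}G_kT_{t-t_k}(fV)\big\rangle=\langle U,fV\rangle .
\]
The first equality is the Markov property together with stationarity. The second holds because each $G_j$ is symmetric, and so is each $T_s$ by \eqref{reversible}. The same formula holds with $U=1$ if $t<t_0$ (take $k=-1$ in $V$), and with $V=1$ if $t\ge t_N$ (take $k=N$ in $U$).

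Evaluating $U$ and $V$ from right to left by \eqref{closure} is exactly the recursion \eqref{recursion}, followed by a propagation to time $t$. Thus $UV=g[w(t)]$ in all three cases, and by \eqref{bayes}
\begin{equation}\label{master}
\E\big[f(X(t));\,\Pi^{0:N}=\pi^{0:N}\big]
=Z\sum_\lambda w_\lambda(t)\int f\,\dd\PD^\lambda .
\end{equation}
Taking $f=1$ shows that the data have probability $Z|w(t)|>0$. Dividing by this number shows that the conditional law of $X(t)$ is $\nu[w(t)]$.

Part~1 is this result for the data $\pi^{0:k}$ and $t=t_k+s$. Part~2 is the case $t=t_k$. Part~3 follows on taking $f=P(\gamma\mid\cdot)$ and using \eqref{condpsf}.\qed

\section{Reversibility of the diffusion}\label{sm:rev}

Like \citet{drs}, we quoted \eqref{reversible} from \citet{petrov}. His construction passes through a discrete version of \eqref{lowering}. To show that the quotation conceals none of the work, we verify \eqref{reversible} by a standard integration-by-parts argument. The proofs of the two propositions did not use it. We write $M_\lambda$ for $M^\circ_\lambda$ here.

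For $f,h\in\Alg$, let
\[
\Gamma(f,h)=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\,\partial_if\,\partial_jh,
\qquad
D(f,h)=\int\big(hAf+\Gamma(f,h)\big)\,\dd\PD .
\]
We claim that $D=0$. We have $D(1,h)=0$, and the product rule gives
\[
D(f_1f_2,h)=D(f_1,f_2h)+D(f_2,f_1h).
\]
By \eqref{matching}, the $M_\lambda$ span $\Alg$. It therefore suffices to take $f=\varphi_m$ with $m\ge2$, and $h=M_\lambda$ with $|\lambda|=n$.

As in Step~1 above, $\Gamma$ involves only the directions $e_i-x$, so it may be computed from \eqref{monomial}. With $\varphi_1=M_{(1)}=1$, we find
\begin{align*}
\tfrac2m\,A\varphi_m&=(m-1-\alpha)\,\varphi_{m-1}-(m-1+\theta)\,\varphi_m,\\
\tfrac2m\,\Gamma(\varphi_m,M_\lambda)&=\sum_{j=1}^\ell\lambda_j\,M_{\lambda+(m-1)e_j}-n\,\varphi_mM_\lambda .
\end{align*}
Put $\lambda_{\ell+1}=0$, so that \eqref{matching} reads $\varphi_rM_\lambda=\sum_{j=1}^{\ell+1}M_{\lambda+re_j}$ for $r\ge1$. Integration gives
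\begin{align*}
\tfrac2m\,D(\varphi_m,M_\lambda)=\sum_{j=1}^{\ell+1}\Big[&(\lambda_j+m-1-\alpha)\,q\big(\lambda+(m-1)e_j\big)\\
&-(n+m-1+\theta)\,q(\lambda+me_j)\Big].
\end{align*}
Each bracket vanishes by \eqref{crp}, which proves the claim.

Thus $\langle Af,h\rangle=-\int\Gamma(f,h)\,\dd\PD$ is symmetric in $f$ and $h$. By \eqref{lowering}, the finite-dimensional space spanned by $\{M_\lambda:|\lambda|\le n\}$ is invariant under $A$. On this space $T_t=e^{tA}$, which is therefore symmetric. The union of these spaces is $\Alg$, which is dense in $C(\simplex)$. So \eqref{reversible} holds for continuous $f$ and $h$, and then for bounded Borel ones by the monotone class theorem.\qed

\end{document}
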